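# Pac-learning Recursive List Programs from Independent Elements: A Statistical-Query Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen showed that two-clause recursive logic programs are already as hard to learn as DNF, and proposed looking for properties of the target or the distribution that make recursion learnable. We identify such properties for programs that walk down a list under a fixed finite-state control and apply unknown conjunctive tests to its elements. We assume that the elements, or consecutive segments of a fixed length, are independent. Their distributions are arbitrary, unknown, and need not be identical.

If the control is *quasi-aperiodic* (informally, it does no modular counting except of length), then the programs are polynomially predictable, using only statistical queries. This covers every fixed recursion scheme of this kind without mutual recursion. For every other control there is a segment length at which statistical-query learning has exponential cost, and at which prediction from noisy labels is as hard as learning parity with noise over a prime field.

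The positive result extends to any tests whose real-valued combinations are learnable from statistical queries. It rests on a new characterization of finite aperiodic monoids. They are exactly the monoids in which every non-negligible bounded function of a product of independent elements has inverse-polynomial correlation with a constant number of the factors.

## 1. Introduction

Inductive logic programming constructs logic programs from examples, and recursive programs on lists are among its standard problems. Cohen (1995a, 1995b) studied their pac-learnability under arbitrary distributions. One constant-depth determinate clause with a bounded number of closed recursive calls can be learned. One linear recursive clause together with its base case is as hard as DNF, and several richer classes are cryptographically hard. He concluded that further positive results would most likely come from special properties of the targets or of the distribution.

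The starting point of this paper is the simplicity of Cohen's DNF-hard program. It walks along a chain until a test succeeds, and the reduction shows it the same truth assignment at every step. If the items on the chain are instead independent and identically distributed, the problem becomes multiple-instance learning, which is tractable (Blum & Kalai, 1998). That solution treats the label as a noisy test outcome for a single item. It does not extend to programs in general, since the label may be independent of each item taken alone.

We ask which forms of recursion are made learnable by independence. The programs considered have a fixed recursion scheme, and the unknowns are the tests that the clauses apply to single list elements. The learner sees one label per list. It has no traces, no basecase oracle and no membership queries. There are three main results.

1. **Aperiodic products are visible to statistics of constant order** (Theorem 2). Take a product of $L$ independent elements of a fixed finite aperiodic monoid. Any bounded function of the product with mean absolute value $\epsilon$ has correlation at least $(\epsilon/2L)^{O(1)}$ with $O(1)$ of the factors. No other finite monoid has this property.

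2. **Aperiodic recursion preserves learnability** (Theorem 6). Suppose real-valued functions of the tests are learnable from statistical queries. Then so is the result of running a fixed aperiodic control over independent elements. The tests may differ from one position to the next.

3. **A dichotomy** (Corollary 12). With conjunctive tests, a regular control is learnable from statistical queries on independent segments of every fixed length if and only if it is quasi-aperiodic. Assuming the hardness of learning parity with noise over prime fields, the same boundary holds for all polynomial-time algorithms that tolerate label noise.

The positive side includes every scheme without mutual recursion, and every property of the test outcomes that is expressible in first-order logic with order or in linear temporal logic. The degree of the running time depends on the control and the segment length, and is very large. As usual in polynomial predictability, the hypothesis need not be a logic program.

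Section 2 gives the definitions. Section 3 proves the theorem on monoids, Section 4 gives the learning algorithm, and Section 5 gives the lower bounds. We then discuss related work, summarize, and conclude.

## 2. Background

### 2.1 List Programs

An *element* is a vector in $\{0,1\}^n$, and a *test* is a conjunction of literals over its coordinates. This is the usual propositional form of a clause body. A constant-depth determinate conjunction of bounded arity is equivalent to a monomial over polynomially many efficiently computable features (Džeroski, Muggleton, & Russell, 1992; Cohen, 1995b, Lemma 8).

A *scheme* has test symbols $t_1,\dots,t_k$, a goal predicate, and finitely many clauses of the forms

> p(Xs) ← null(Xs).
>
> p(Xs) ← components(Xs,X,Ys) ∧ *Tests* ∧ *Calls*.

Here X and Ys are the head and tail of Xs. *Tests* is a conjunction of atoms $t_j$(X), and *Calls* is a conjunction of atoms q(Ys), where q is a predicate of the scheme. Either may be empty. A *program* is obtained by substituting a test for each test symbol.

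For example, the *search scheme* accepts the lists in which some element passes $t_1$:

> p(Xs) ← components(Xs,X,Ys) ∧ t₁(X).
>
> p(Xs) ← components(Xs,X,Ys) ∧ p(Ys).

The *parity scheme*, with goal *even*, uses mutual recursion:

> even(Xs) ← null(Xs).
>
> even(Xs) ← components(Xs,X,Ys) ∧ t₁(X) ∧ even(Ys).
>
> even(Xs) ← components(Xs,X,Ys) ∧ t₂(X) ∧ odd(Ys).
>
> odd(Xs) ← components(Xs,X,Ys) ∧ t₁(X) ∧ odd(Ys).
>
> odd(Xs) ← components(Xs,X,Ys) ∧ t₂(X) ∧ even(Ys).

The outcomes of the tests on an element form a letter of $\Gamma=\{0,1\}^k$, so a list determines a word over $\Gamma$. The words on which the goal succeeds form the *control* $K\subseteq\Gamma^*$. The control is regular, since the set of predicates true of a list is determined by its first letter and the set true of its tail.

For any regular $K\subseteq\Gamma^*$, let $\mathrm{List}[K]$ be the class of concepts "the word of test outcomes lies in $K$", over all choices of the $k$ tests. Labels are written $\pm1$. The control is fixed, while $n$ and the maximum list length $\ell$ grow.

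### 2.2 Finite Monoids

A finite semigroup is *aperiodic* if it contains no group with more than one element. We will use two elementary facts. Every element of a finite semigroup has an idempotent power. If a product in a finite monoid equals the identity, then all its factors are invertible.

Let $\varphi:\Gamma^*\to M_K$ be the syntactic morphism of $K$. Thus $\varphi(w)=\varphi(w')$ iff $uwv\in K\Leftrightarrow uw'v\in K$ for all words $u,v$. The monoid $M_K$ is aperiodic iff $K$ is star-free, or equivalently first-order definable (Schützenberger, 1965; McNaughton & Papert, 1971).

The language $K$ is *quasi-aperiodic* if none of the sets $\varphi(\Gamma^t)$, $t\ge1$, contains a group with more than one element. This weaker condition is decidable, and describes exactly the regular languages in $\mathrm{AC}^0$ (Barrington, Compton, Straubing, & Thérien, 1992).

The one substantial result that our proofs take from the literature is the factorization forest theorem.

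**Theorem 1 (Simon, 1990)** *Every nonempty sequence of elements of a finite semigroup $S$ is the sequence of leaves of an ordered tree of height at most $9|S|$ with the following properties. Each internal node is labeled by the product of its children. It has either two children, or more than two children that all carry the same idempotent label.*

We call nodes of the second kind *wide*. Cutting the tree at its highest wide nodes shows that the sequence splits into at most $2^{9|S|}$ consecutive parts, each of which is a single element or has an idempotent product.

### 2.3 Models of Learnability

#### 2.3.1 Distributions

Cut a list into *segments* at positions $1,\dots,b$, then $b+1,\dots,2b$, and so on. A distribution on lists is *$b$-independent* if, conditioned on the length, the segments are mutually independent. Nothing is assumed about the distribution of the length or of any one segment. In particular, the features of an element may be arbitrarily correlated.

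#### 2.3.2 Prediction

A concept class is *polynomially predictable* under a family of distributions if some algorithm, given labeled random examples, outputs with probability at least $1-\delta$ a circuit with error at most $\epsilon$. Its time must be polynomial in $n,\ell,1/\epsilon$ and $1/\delta$. Under *classification noise*, each training label is flipped independently with a known constant probability below $1/2$.

#### 2.3.3 Statistical Queries

We use a real-valued form of the model of Kearns (1998). Let $\mathcal G$ be a class of functions into $[-1,1]$ and $\mathcal D$ a class of distributions. A *statistical learner* faces an unknown $g\in\mathcal G$ and $D\in\mathcal D$. It may draw unlabeled points from $D$. It may also submit a circuit for a function $\chi$ into $[-1,1]$ and a tolerance $\tau$, and it then receives a number within $\tau$ of $\mathbb E[g\chi]$.

However these answers are chosen, it must output with probability at least $1-\delta$ a circuit $h$ into $[-1,1]$ with $\mathbb E|g-h|\le\epsilon$. The learner is *polynomial* if its time and $1/\tau$ are polynomial in the instance size, $1/\epsilon$ and $1/\delta$.

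For a $\pm1$-valued target, the queries can be answered from labeled examples. Noise of rate $\lambda$ only multiplies each expectation by $1-2\lambda$. The sign of $h$ errs with probability at most $\mathbb E|g-h|$. A polynomial statistical learner therefore gives polynomial predictability, with or without noise.

## 3. Low-Order Statistics of Aperiodic Products

The parity of $L$ random bits is independent of any $L-1$ of them. The following theorem says that a finite-state computation needs a group to conceal its inputs in this way, even approximately.

**Theorem 2** *A finite monoid $M$ is aperiodic if and only if there are constants $d$ and $C$ with the following property. Let $X_1,\dots,X_L$ be independent random elements of $M$, let $f:M\to[-1,1]$, and put $F=f(X_1\cdots X_L)$. If $\mathbb E|F|\ge\epsilon>0$, then there are a set $A$ of at most $d$ positions and values $a_i\in M$ such that*

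$$\Big|\,\mathbb E\Big[F\prod_{i\in A}\mathbf 1[X_i=a_i]\Big]\Big|\ \ge\ \Big(\frac{\epsilon}{2L}\Big)^{C}.\tag{1}$$

One direction is immediate. Suppose $M$ contains a nontrivial group $G$. Take $L=d+1$ factors uniform on $G$, and let $f$ be $1$ and $-1$ on two elements of $G$ and $0$ elsewhere. Given any $d$ factors, the product is uniform on $G$, so the left side of (1) is zero.

For the rest of this section $M$ is aperiodic. We work in the algebra $\mathbb R[M]$ of formal linear combinations of elements of $M$. Its $\ell_1$ norm satisfies $\|xy\|\le\|x\|\|y\|$. A probability distribution on $M$ is an element of this algebra, and the law of a product of independent elements is the product of their laws. Conditioning on $X_i=a$ replaces the $i$-th law by $a$.

The plan is to approximate every likely value of the product by a linear combination of such conditioned laws.

### 3.1 Isolating an Idempotent

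This is the only step that uses aperiodicity.

**Lemma 3** *There is an integer $c\ge1$, depending only on $M$, such that the following holds. Let $S$ be a subsemigroup of $M$, let $\nu$ be a distribution on $S$, let $e\in S$ be idempotent, and let $0<\eta\le1/2$. If $\nu\{m:e\in SmS\}\ge\eta$, then*

$$e=\sum_{s,t\in S}\lambda_{s,t}\,s\nu t\qquad\text{with}\qquad\sum_{s,t}|\lambda_{s,t}|\le\eta^{-c}.$$

**Proof:** For $z\in\mathbb R[S]$, let $\mathrm{cost}(z)$ be the least value of $\sum|\lambda_{s,t}|$ in such a representation of $z$, or $\infty$ if there is none. Cost is subadditive and homogeneous. Multiplying on either side by $x\in\mathbb R[S]$ multiplies it by at most $\|x\|$. We bound $\mathrm{cost}(e)$ by induction on $|eSe|$.

The set $eSe$ is a monoid with identity $e$, and by aperiodicity $e$ is its only invertible element. Hence $N=eSe\setminus\{e\}$ is empty or an ideal of $eSe$.

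Choose $m,s,t\in S$ with $\nu(m)\ge\eta/|M|$ and $smt=e$. Then

$$z=es\,\nu\,te=\alpha e+y,$$

where $\eta/|M|\le\alpha\le1$, the element $y$ is supported on $N$, and $\|y\|\le1$. Also $\mathrm{cost}(z)\le1$.

Let $e'\in N$ be idempotent. Then $e'Se'=e'(eSe)e'\subseteq N$, so $|e'Se'|<|eSe|$. Since $e'=e'e$, the condition $e\in SmS$ implies $e'\in SmS$. The induction hypothesis therefore applies to $e'$ with the same $\eta$. Let $B$ be the largest cost of such an $e'$, or $0$ if $N$ is empty.

Put $r=|M|+1$. In a product of $r$ elements of $N$, two prefix products coincide, say $u=uv$ with $v\in N$. Then $u=ue'$, where $e'\in N$ is the idempotent power of $v$, and so the whole product lies in $Se'S$. It follows that $\mathrm{cost}(y^r)\le B$.

Since $ey=ye=y$, we have

$$\alpha^r e=(-y)^r+z\sum_{j=0}^{r-1}\alpha^{r-1-j}(-y)^j,$$

where $(-y)^0$ means $e$. Thus $\mathrm{cost}(e)\le(|M|/\eta)^r(B+r)$. The induction has at most $|M|$ levels and $\eta\le1/2$, so the lemma follows. ∎

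### 3.2 Good Intervals

Fix $X_1,\dots,X_L$ and $\epsilon\le1$. Let $\mu_i$ be the law of $X_i$, and for an interval $I$ of positions let $\mu_I$ be the ordered product of the $\mu_i$, $i\in I$.

Let $\mathcal P$ be the monoid of nonempty subsets of $M$ under setwise multiplication. Define constants depending only on $M$ by

$$P=|\mathcal P|,\qquad H=P(27P+2),\qquad R=2^{9|M|},\qquad\kappa=(c+1)H+2,$$

$$d_0=1,\qquad d_{h+1}=R\kappa(2d_h+c).$$

Define also

$$\eta=\frac{\epsilon}{10R\kappa L},\qquad\theta=\eta^{\kappa},\qquad\Delta_h=\eta^{\kappa-1-(c+1)h}\quad(0\le h\le H).$$

Thus $|M|\theta\le\Delta_0$, $\ \Delta_{h+1}=\eta^{-c-1}\Delta_h$, and $\Delta_H=\eta$.

A *pinned product* on $I$ is obtained from $\mu_I$ by replacing some factors $\mu_i$ by elements $a_i$ with $\mu_i(a_i)\ge\theta$. These positions are the *pins*. An element $m\in M$ is *$(d,\Delta)$-attainable on $I$* if it is within distance $\Delta$ of a linear combination of pinned products on $I$, where each product has at most $d$ pins and the absolute values of the coefficients sum to at most $\theta^{-d}$.

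Multiplying approximations gives the following *product rule*. Suppose $m_j$ is $(d^{(j)},\Delta^{(j)})$-attainable on $I_j$, where the intervals $I_j$ are consecutive and $\sum\Delta^{(j)}\le1$. Then $\prod m_j$ is $(\sum d^{(j)},2\sum\Delta^{(j)})$-attainable on their union. Indeed, the error is at most $\prod(1+\Delta^{(j)})-1\le2\sum\Delta^{(j)}$.

We say that $I$ is *$h$-good with type $T\in\mathcal P$* if

- $\mu_I(M\setminus T)\le\Delta_h$, and
- every element of $T$ is $(d_h,\Delta_h)$-attainable on $I$.

This property is preserved when $h$ increases.

**Lemma 4** *Let $h<H$.*

*(a) Every single position is $0$-good with some type.*

*(b) If adjacent intervals are $h$-good with types $T_1$ and $T_2$, then their union is $(h+1)$-good with type $T_1T_2$.*

*(c) If consecutive intervals $I_1,\dots,I_N$, $N\ge1$, are all $h$-good with the same type $S=SS$, then their union $I$ is $(h+1)$-good with some type $T\subseteq S$.*

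**Proof:** For (a), take the type $\{a:\mu_i(a)\ge\theta\}$. Part (b) follows from the union bound and the product rule.

For (c), call the intervals $I_j$ *blocks*, and call a sequence of consecutive blocks a *run*. Let $\nu_j$ be $\mu_{I_j}$ conditioned on $S$. For a run $J$, let $\nu_J$ be the product of its $\nu_j$. This is a distribution on the semigroup $S$. Since $\|\nu_j-\mu_{I_j}\|\le2\Delta_h$, we have $\|\nu_J-\mu_J\|\le2L\Delta_h$. Put

$$d^*=2d_h+c,\qquad\Delta^*=5L\eta^{-c}\Delta_h.$$

*Claim. If $e\in S$ is idempotent and $\nu_J(e)\ge\theta$, then $J$ splits into at most $\kappa$ runs, on each of which $e$ is $(d^*,\Delta^*)$-attainable.*

Let $U=\{m\in S:e\in SmS\}$, and write $\alpha(J')=\nu_{J'}(U)$. If a product of elements of $S$ lies in $U$, so does each factor. Hence $\alpha$ cannot decrease on passing to a subrun, and $\alpha(J)$ is at most the product of the values of $\alpha$ on any disjoint subruns.

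Starting at the left end of $J$, repeatedly cut off the shortest run with $\alpha<\eta$. Since $\alpha(J)\ge\nu_J(e)\ge\eta^\kappa$, fewer than $\kappa$ runs are cut off. Together with the remainder, if there is one, they form at most $\kappa$ pieces.

On a piece with one or two blocks, $e=ee$ is $(2d_h,4\Delta_h)$-attainable. Consider a longer piece, and let $J'$ be the piece without its two end blocks. By construction $\alpha(J')\ge\eta$. Lemma 3 gives

$$e=\sum\lambda_{s,t}\,s\,\nu_{J'}\,t,\qquad\sum|\lambda_{s,t}|\le\eta^{-c}.$$

Replace $s$ and $t$ by their approximations on the end blocks, and replace $\nu_{J'}$ by $\mu_{J'}$. Each product $s\nu_{J'}t$ changes by at most $3\Delta_h+2L\Delta_h\le5L\Delta_h$. The result is a combination of pinned products with at most $2d_h$ pins and with coefficient sum at most $\eta^{-c}\theta^{-2d_h}\le\theta^{-d^*}$. This proves the claim.

Call $(s_1,\dots,s_N)\in S^N$ *typical* if, for every run $J$, the product $s_J$ of its entries over $J$ satisfies $\nu_J(s_J)\ge\theta$. Let $T$ be the set of products of typical sequences.

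With probability at least $1-L\Delta_h$, all the block products lie in $S$. Given this event they are independent with laws $\nu_j$, and they fail to be typical with probability at most $L^2|M|\theta$. Hence

$$\mu_I(M\setminus T)\le(L+L^2)\Delta_h\le\Delta_{h+1}.$$

In particular $T$ is nonempty.

Finally, take a typical sequence. By the remark after Theorem 1, it splits into at most $R$ parts, each a single entry or with an idempotent product. Apply the claim to the parts of the second kind. This splits $I$ into at most $R\kappa$ pieces, carrying $(d^*,\Delta^*)$-attainable elements whose product is $s_1\cdots s_N$. Since $R\kappa d^*=d_{h+1}$ and $2R\kappa\Delta^*\le\Delta_{h+1}$, the product rule finishes the proof. ∎

The cutting in the claim is essential. It makes the loss of accuracy at each level a fixed power of $\eta$, rather than a power of the much smaller threshold $\theta$. A single threshold can therefore serve all levels.

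### 3.3 Boundedly Many Levels Suffice

Theorem 1 does not apply to types directly, because part (c) may shrink a type. We show that shrinking makes progress of another kind.

**Lemma 5** *The interval $\{1,\dots,L\}$ is $H$-good with some type.*

**Proof:** Call $U\in\mathcal P$ a *factor* of $T$ if $T=VUW$ for some $V,W\in\mathcal P$. The *depth* of $T$ is its number of factors. It lies between $1$ and $P$, and is at least the depth of each factor of $T$.

Suppose $S=SS$ and $T=ST'S$, where $\emptyset\ne T'\subseteq S$. We claim that either $T=S$ or $T$ is strictly deeper than $S$. Since $S$ is a factor of $T$, it suffices to consider the case where $T$ is also a factor of $S$, say $S=VTW$. Then $S=(SVS)\,T\,(SWS)$. So $T$ is invertible in the finite monoid $S\mathcal PS$, whose identity is $S$, and $T^j=S$ for some $j\ge1$. But $T\subseteq S$ and $TS=T$, so $T^j\subseteq T$. Hence $T=S$.

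Now suppose the positions are partitioned into $h$-good blocks whose types have depth at least $j$. Call a run of blocks *deep* if it is $(h+27P)$-good with a type of depth at least $j+1$.

A run with no deep subrun is $(h+27P)$-good. To see this, apply Theorem 1 in $\mathcal P$ to its sequence of types. We show, working up the tree, that a node of height $i$ is $(h+3i)$-good with its label as type. At a binary node, use Lemma 4(b). At a wide node with label $S$, apply Lemma 4(c) to all children except the first and last, and attach these two by Lemma 4(b). This takes three levels and gives a type $ST'S$. The subrun is not deep, so by the previous paragraph this type equals $S$.

Choose a maximal family of disjoint deep runs. If the family is empty, the whole interval is $(h+27P)$-good and we stop. Otherwise each remaining gap has no deep subrun, and so is $(h+27P)$-good. Attach each gap to an adjacent deep run by Lemma 4(b). This gives a partition into $(h+27P+2)$-good blocks whose types have depth at least $j+1$.

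Start from single positions, with $h=0$ and $j=1$. There is no deep run when $j=P$, so the process stops within $P$ rounds. ∎

**Proof of Theorem 2:** Let $T$ be the type from Lemma 5, and put $d=d_H$. The product lies outside $T$ with probability at most $\eta$, so $|f(t)|\ge\epsilon-\eta$ for some $t\in T$.

Extend $f$ linearly to $\mathbb R[M]$. The combination $z$ that approximates $t$ satisfies $|f(z)|\ge\epsilon-2\eta\ge\epsilon/2$. Hence $|f|\ge\theta^d\epsilon/2$ on one of its pinned products. The value of $f$ on that product is the expectation of $F$ given the pins, and the pins have probability at least $\theta^d$. The left side of (1) is thus at least $\theta^{2d}\epsilon/2$, which is at least $(\epsilon/2L)^C$ for a constant $C$ depending only on $M$. ∎

## 4. Learning Programs with Aperiodic Control

### 4.1 Aperiodic Recursion Preserves Learnability

We first give a general reduction. For a class $\mathcal G$ of functions from $\{0,1\}^n$ to $[-1,1]$, call a map $c:\{0,1\}^n\to M$ *admissible* if $\gamma\circ c\in\mathcal G$ for every $\gamma:M\to[-1,1]$.

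**Theorem 6** *Fix a finite aperiodic monoid $M$, and suppose $\mathcal G$ has a polynomial statistical learner under $\mathcal D$. Consider the functions*

$$F(z_1,\dots,z_L)=f\big(c_1(z_1)\cdots c_L(z_L)\big),$$

*where $f:M\to[-1,1]$ and the admissible maps $c_i$ are unknown. These functions have a statistical learner, polynomial in $n,L,1/\epsilon$ and $1/\delta$, under all distributions $D_1\times\dots\times D_L$ with $D_i\in\mathcal D$.*

**Proof:** Write $X_i=c_i(z_i)$ and $\epsilon_1=\epsilon/13L$. The algorithm moves from left to right, merging prefixes that behave alike on the rest of the input. To compare prefixes it uses the following lemma.

**Lemma 7** *From unlabeled data one can compute in polynomial time an inverse-polynomial number $\beta$ and, for each $i\le L$, a set $\Psi_i$ of $[-1,1]$-valued functions of $z_{i+1},\dots,z_L$. With probability at least $1-\delta/4$, the following holds for all $i$ and all $f':M\to[-1,1]$. If $G=f'(X_{i+1}\cdots X_L)$ has $\mathbb E|G|\ge\epsilon_1$, then $|\mathbb E[G\psi]|\ge\beta$ for some $\psi\in\Psi_i$.*

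**Proof of lemma:** First consider one position $j$ and a number $a\in(0,1]$. Run the learner for $\mathcal G$ on $D_j$, with accuracy $a/5$ and failure probability $1/3$. Answer every query with $0$, and record the queries. Let $\tau(a)\le a$ be an inverse-polynomial lower bound on the learner's tolerances.

Fix $g=\gamma\circ c_j$ with $\mathbb E|g|\ge a/2$. The recorded run is a legal run for the target $0$. Compare it with a run for the target $g$ that uses the same coins and unlabeled points, and in which the answer is $0$ whenever that is legal. With probability at least $1/3$ both runs succeed. Their outputs must then differ, so some recorded query $\chi$ has $|\mathbb E[g\chi]|>\tau(a)$.

The possible $\gamma$ have a net of radius $\tau(a)/2$ in the maximum norm, of size $O(1/\tau(a))^{|M|}$. Repeat the recording polynomially many times and take a union bound over the net. Except with exponentially small probability, the set $\Phi_j(a)$ of recorded queries satisfies

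$$\mathbb E|\gamma\circ c_j|\ge a\ \Longrightarrow\ \max_{\chi\in\Phi_j(a)}\big|\mathbb E[(\gamma\circ c_j)\chi]\big|\ge\tau(a)/2\qquad\text{for all }\gamma.\tag{2}$$

Take $d$ and $C\ge1$ from Theorem 2. Put $\beta_0=(\epsilon_1/2L)^C$, $\ \beta_{r+1}=\tau(\beta_r)/2$, and $\beta=\beta_d$. Since $d$ is constant, $\beta$ is inverse-polynomial. Let $\Psi_i$ consist of all products $\prod_{j\in A}\chi_j(z_j)$, where $A$ is a set of at most $d$ positions after $i$ and $\chi_j\in\bigcup_{r<d}\Phi_j(\beta_r)$. The empty product is included, which settles the case $i=L$.

For $i<L$, Theorem 2 gives a product of at most $d$ indicators whose correlation with $G$ is at least $\beta_0$ in absolute value. We replace these indicators one at a time. Suppose the current correlation is at least $\beta_r$, and the next indicator is at position $j$. Let $g(z_j)$ be the conditional expectation, given $z_j$, of $G$ times all the other factors. By independence, $g$ depends only on $c_j(z_j)$. Also $|g|\le1$ and $\mathbb E|g|\ge\beta_r$. By (2), some member of $\Phi_j(\beta_r)$ can replace the indicator, leaving correlation at least $\beta_{r+1}$. ∎

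We return to the theorem. Put

$$\alpha=\beta/5,\qquad N_0=\lceil|M|/\alpha\rceil^{|M|},\qquad w=\lceil4LN_0/(\epsilon_1\delta)\rceil.$$

The algorithm builds *summaries* $\sigma_i\in\{0,\dots,w\}$, where $\sigma_0=0$ and $\sigma_i$ is a function of the pair $(\sigma_{i-1},z_i)$. Define

$$F_i=\mathbb E[F\mid\sigma_i,z_{i+1},\dots,z_L],$$

so that $F_0=F$. We will construct $\sigma_i$ so that $\mathbb E|F_i-F_{i-1}|\le12\epsilon_1$.

*Signatures.* Suppose $\sigma_{i-1}$ has been built, and let $p_q=\Pr[\sigma_{i-1}=q]$. For a value $u=(q,z)$ of $(\sigma_{i-1},z_i)$, let $\pi_u$ be the conditional law of $X_1\cdots X_i$. By independence, the restriction of $F_{i-1}$ to $u$ is

$$G_u=\sum_m\pi_u(m)\,f(mX_{i+1}\cdots X_L).$$

The *signature* of $u$ is the vector $s(u)=(\mathbb E[G_u\psi])_{\psi\in\Psi_i}$. Clearly $\|s(u)-s(u')\|_\infty\le\|\pi_u-\pi_{u'}\|$. Lemma 7, applied to $(G_u-G_{u'})/2$, gives

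$$\|s(u)-s(u')\|_\infty<2\beta\ \Longrightarrow\ \mathbb E|G_u-G_{u'}|<2\epsilon_1.\tag{3}$$

*Estimating signatures.* Fix $q$ and $\psi$. The function $g(z)=p_q\,s_\psi(q,z)$ depends only on $c_i(z)$, so it belongs to $\mathcal G$. Queries about it are queries about $F$, because

$$\mathbb E[g\chi]=\mathbb E\big[F\cdot\mathbf 1[\sigma_{i-1}=q]\,\chi(z_i)\,\psi\big].$$

Learn $\hat g$ with $\mathbb E|g-\hat g|\le\xi$, and estimate $p_q$ by a frequency $\hat p_q$ with error at most $\xi$. Let $\hat s_\psi(q,z)$ be $\hat g(z)/\hat p_q$, truncated to $[-1,1]$, or $0$ if $\hat p_q=0$. Then

$$p_q|\hat s_\psi-s_\psi|\le\hat p_q|\hat s_\psi-s_\psi|+2\xi\le|\hat g-g|+3\xi.$$

Summing over $q$ and $\psi$ gives $\mathbb E\|\hat s(u)-s(u)\|_\infty\le4\xi(w+1)|\Psi_i|$. Choose $\xi$ so that this is at most $\alpha\epsilon_1$. Call $u$ *accurate* if $\|\hat s(u)-s(u)\|_\infty\le\alpha$. By Markov's inequality, the inaccurate pairs have probability at most $\epsilon_1$.

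*Merging.* Draw $w$ fresh unlabeled inputs, and compute their pairs $u_1,\dots,u_w$. Define $\sigma_i(u)$ to be the least $j$ with $\|\hat s(u)-\hat s(u_j)\|_\infty\le3\alpha$, or $0$ if there is none.

For the analysis, partition the distributions on $M$ into at most $N_0$ cells of diameter at most $\alpha$, and assign $u$ to the cell of $\pi_u$. An accurate pair has a nonzero summary whenever its cell contains an accurate $u_j$. If the accurate pairs of a cell have probability $p$, they are all missed with probability $(1-p)^w$, and $p(1-p)^w\le1/w$. So the expected total probability of the accurate pairs with summary $0$ is at most $N_0/w$. Except with probability $\delta/4L$, this total is at most $\epsilon_1$.

Two accurate pairs with the same nonzero summary have signatures within $8\alpha<2\beta$, so (3) applies to them. For each nonzero summary choose an accurate representative $u$, if one exists. Let $G$ equal $G_u$ on that summary, and $0$ on summaries without a representative. Then $G$ is a function of $(\sigma_i,z_{i+1},\dots,z_L)$, and

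$$\mathbb E|F_{i-1}-G|\le2\epsilon_1+2(\epsilon_1+\epsilon_1)=6\epsilon_1.$$

Now $F_i$ is the conditional expectation of $F_{i-1}$ given these same variables. Hence $\mathbb E|F_i-G|\le6\epsilon_1$, and $\mathbb E|F_i-F_{i-1}|\le12\epsilon_1$ as required.

*Output.* After $L$ stages, $\mathbb E|F-F_L|\le12L\epsilon_1$. The function $F_L$ depends only on $\sigma_L$. Estimate its $w+1$ values by truncated ratios as above, with mean error at most $\epsilon_1$, and output the result. The total error is at most $\epsilon$.

There are polynomially many estimates and calls to the learner for $\mathcal G$, so their combined failure probability can be made at most $\delta/2$. The overall failure probability is then at most $\delta$. The number $w$ is the same at every stage, and each stage adds one circuit of polynomial size. The algorithm is therefore polynomial. ∎

The case $n=1$ is of separate interest. It shows that read-once programs over a fixed aperiodic monoid, in the sense of Barrington and Thérien (1988), are learnable in polynomial time under every product distribution, provided the order of the variables is known.

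### 4.2 Conjunctive Tests

Let $\mathcal G_r$ be the class of functions $\gamma(t_1,\dots,t_r)$, where the $t_j$ are conjunctions over $n$ bits and $\gamma:\{0,1\}^r\to[-1,1]$.

**Lemma 8** *For each fixed $r$, the class $\mathcal G_r$ has a polynomial statistical learner under all distributions.*

**Proof:** Let $\Phi$ be the set of products of at most $r$ literals, viewed as $0/1$ functions. Let $v_j(z)$ count the literals of $t_j$ that are false at $z$, and let $U(z)=\{j:v_j(z)>0\}$. Put $\lambda=2^{r+1}$ and $W=(1+2n\lambda)^r$. For any assignment of signs $\omega(V)$ to the sets $V\subseteq\{1,\dots,r\}$, define

$$P_\omega=\sum_V\omega(V)\,\lambda^{|V|}\prod_{j\in V}v_j.$$

This is a linear combination of members of $\Phi$ whose absolute coefficients sum to at most $W$. At a point $z$, only the terms with $V\subseteq U(z)$ are nonzero. The terms with $V\ne U(z)$ together have at most half the magnitude of the term for $U(z)$, which is at least $\lambda$ unless it is the only term. Hence $\omega(U(z))P_\omega(z)\ge1$.

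Partition $[-1,1]$ into $N=\lceil8W/\epsilon\rceil$ intervals of length at most $\epsilon/4W$, and put $\tau=\epsilon/(6WN)$. Start with $h=0$. For each interval $B$ and each $\chi=\pm\phi\cdot\mathbf 1[h\in B]$ with $\phi\in\Phi$, estimate $\mathbb E[(g-h)\chi]$ to within $\tau$, using a query and unlabeled data. If some estimate is at least $2\tau$, replace $h$ by $h+\tau\chi$, truncated to $[-1,1]$, and repeat.

Each update lowers $\mathbb E(g-h)^2$ by at least $\tau^2$, so there are at most $\tau^{-2}$ updates. At the end, all these correlations have absolute value at most $3\tau$.

Fix $B$ and a number $v\in B$. The sign of $g(z)-v$ depends only on $U(z)$; call it $\omega(U(z))$, with ties broken arbitrarily. On the set where $h\in B$,

$$|g-h|\le(g-v)P_\omega+\frac{\epsilon}{4W}\le(g-h)P_\omega+\frac\epsilon2.$$

Taking expectations and summing over $B$ gives $\mathbb E|g-h|\le3\tau WN+\epsilon/2=\epsilon$. ∎

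### 4.3 List Programs

**Theorem 9** *For every fixed quasi-aperiodic regular language $K$ and every fixed $b$, the class $\mathrm{List}[K]$ has a polynomial statistical learner under $b$-independent distributions. Hence it is polynomially predictable under these distributions, with or without classification noise.*

**Proof:** First fix the length of the list. Some power $S=\varphi(\Gamma^s)$ of the set $\varphi(\Gamma)$ satisfies $SS=S$. By hypothesis, $S$ is an aperiodic semigroup. Let $M_1$ be $S$ with a new identity adjoined. Let $M_2$ consist of an identity and symbols $[y]$ for $y\in M_K$, with $[y][y']=[y']$. Both monoids are aperiodic, and so is $M=M_1\times M_2$.

Cut the list into groups of $bs$ elements, followed by one shorter group, which may be empty. These groups are independent. Map a full group with outcome word $x$ to $(\varphi(x),1)$; this is possible because $\varphi(\Gamma^{bs})=S$. Map the last group to $(1,[\varphi(x)])$. The product of these values in $M$ determines the label.

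Each of these maps depends on at most $kbs$ conjunctions, so it is admissible for $\mathcal G_{kbs}$. Theorem 6 and Lemma 8 now give the learner.

For varying lengths, use unlabeled data to select a set of lengths that includes all those of probability at least $\epsilon/(2\ell+2)$, and none of less than half that probability. Learn each selected length separately with accuracy $\epsilon/2$. Conditional draws are obtained by rejection, and conditional expectations are ratios with inverse-polynomial denominators. Output $0$ on the other lengths, which adds at most $\epsilon/2$ to the error. ∎

There is a simple syntactic condition under which the theorem applies. A scheme has *no mutual recursion* if its predicates can be ordered $p_1,\dots,p_m$ so that the clauses for $p_i$ call only $p_1,\dots,p_i$.

**Corollary 10** *For every fixed scheme without mutual recursion and every fixed $b$, the programs of that scheme are polynomially predictable under $b$-independent distributions.*

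**Proof:** Record the predicates true of a list as a vector in $\{0,1\}^m$. Prepending a word $x$ induces a monotone map $A_x$ on these vectors, whose $i$-th output depends only on the first $i$ inputs.

Iterate $A_x$. Once the first $i-1$ coordinates have stopped changing, the $i$-th evolves under a fixed monotone map of $\{0,1\}$. Such a map is constant or the identity, so this coordinate stops changing after one more step. Thus $A_x^m=A_x^{m+1}$. Since $A_x$ determines $\varphi(x)$, we get $\varphi(x)^m=\varphi(x)^{m+1}$ for all $x$. So $M_K$ is aperiodic, and Theorem 9 applies. ∎

## 5. Hardness Results for All Other Controls

We now show that the condition of Theorem 9 cannot be weakened. One part of the result is unconditional. The other uses the following standard assumption, called *learning parity with noise* (LPN) over $\mathbb F_p$ (Blum, Furst, Kearns, & Lipton, 1993; Ishai, Prabhakaran, & Sahai, 2009).

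Let $s\in\mathbb F_p^N$ be uniform and secret. A sample is a pair $(a,y)$, where $a\in\mathbb F_p^N$ is uniform, and $y$ equals $\langle a,s\rangle$ with probability $1-\rho$ and is uniform otherwise. The assumption is that, for some constant $\rho<1$, no probabilistic polynomial-time algorithm distinguishes such samples from uniform pairs with constant advantage.

**Theorem 11** *Let $K$ be regular and not quasi-aperiodic. Then there are an integer $b$, a prime $p$ and, for each $N\ge1$, a $b$-independent distribution with $n,\ell=O(N)$, such that the following hold under these distributions.*

*(a) Suppose a statistical learner for $\mathrm{List}[K]$, with $\epsilon=1/(2p)$ and $\delta=1/2$, asks at most $Q$ queries of tolerance at least $\tau$. Then $Q/\tau^2+p^2\ge2^{N-2}$.*

*(b) Assuming LPN over $\mathbb F_p$, there is a constant noise rate below $1/2$ at which $\mathrm{List}[K]$ is not polynomially predictable.*

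**Proof:** Some set $\varphi(\Gamma^t)$ contains a cyclic group of prime order $p$, generated by $g$, say. Choose words $w_j\in\Gamma^t$ with $\varphi(w_j)=g^j$ for $j\in\mathbb F_p$, where $g^0$ is the identity of the group.

Since $\varphi(w_0)\ne\varphi(w_1)$, there are words $u,v$ for which $A=\{j:uw_jv\in K\}$ is neither empty nor all of $\mathbb F_p$. Then $uw_{j_1}\cdots w_{j_m}v\in K$ iff $j_1+\dots+j_m\in A$. Let $f$ be $1$ on $A$ and $-1$ elsewhere, and let $\bar f$ be its mean over $\mathbb F_p$.

The elements will be *tokens*. There is one token for each letter of $\Gamma$, and one for each triple $(i,a,j)$ with $1\le i\le N$, $a\in\mathbb F_p$ and $1\le j\le t$. There is one feature per token, and a token is represented by the vector that is $0$ only at its own feature. The conjunction of a set of features fails exactly on the corresponding tokens. Hence every map from tokens to $\Gamma$ is realized by $k$ tests.

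For $s\in\mathbb F_p^N$, choose tests that map each letter token to its letter, and map $(i,a,j)$ to the $j$-th letter of $w_{as_i}$.

A list consists of the tokens spelling $u$, then $2N+2$ slots of length $t$, then the tokens spelling $v$. Put $b=2t$. The slots cover at least $N$ whole segments, and each of these contains a whole slot. Select one slot from each of $N$ such segments. Draw $a\in\mathbb F_p^N$ uniformly, and fill the $i$-th selected slot with $(i,a_i,1),\dots,(i,a_i,t)$. Fill the other slots with the tokens spelling $w_0$.

This distribution is $b$-independent and does not depend on $s$. The label is $F_s(a)=f(\langle a,s\rangle)$.

Put $G_s=F_s-\bar f$. For $s\ne0$ we have $\mathbb E[F_sG_s]=\mathbb E[G_s^2]\in[2/p,1]$. Since $|G_s|\le2$,

$$\mathbb E|F_s-h|\le\frac1{2p}\ \Longrightarrow\ \mathbb E[hG_s]\ge\frac1p.\tag{4}$$

For (a), consider the $p^{N-1}$ vectors with $s_1=1$. Their linear forms are pairwise independent, so the functions $G_s$ are orthogonal. Answer a query $\chi$ with $\bar f\,\mathbb E\chi$ whenever that is legal.

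Fix the learner's coins and unlabeled data, and consider the run in which all answers have this form. By Bessel's inequality, each answer is illegal for at most $\tau^{-2}$ vectors $s$. By (4) and Bessel's inequality, the output is acceptable for at most $p^2$ vectors. The learner therefore succeeds on at most $Q/\tau^2+p^2$ vectors. On average over its coins and data it must succeed on at least half of them, which proves (a).

For (b), convert a sample $(a,y)$ into the list for $a$, with a random $\pm1$ label of mean $(f(y)-\rho\bar f)/2$. For LPN samples, the mean of this label given $a$ is $(1-\rho)F_s(a)/2$. This is classification noise of rate $(1+\rho)/4<1/2$.

Run the predictor with error $1/(4p)$ and failure probability $1/10$, stopping it at its time bound. Let $h$ be its output, or a constant if it gives none. Estimate $\mathbb E[h(a)(f(y)-\bar f)]$ on fresh samples. For uniform pairs this expectation is zero. For LPN samples with $s\ne0$, it is at least $(1-\rho)/p$ whenever the predictor succeeds, by (4). This distinguishes the two cases with constant advantage. ∎

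When $t=1$, the distribution constructed here is $1$-independent. This is the case for the parity scheme, where the letters $(1,0)$ and $(0,1)$ act as the identity and as a swap. Corollary 10 thus has no analogue for statistical learners once two predicates may call each other.

Theorems 9 and 11 combine as follows.

**Corollary 12** *For a regular language $K$, the following are equivalent.*

1. *$K$ is quasi-aperiodic.*
2. *For every fixed $b$, $\mathrm{List}[K]$ has a polynomial statistical learner under $b$-independent distributions.*

*Assuming LPN over every prime field, they are also equivalent to:*

3. *For every fixed $b$ and every constant noise rate below $1/2$, $\mathrm{List}[K]$ is polynomially predictable under $b$-independent distributions.*

## 6. Related Work

The closest earlier results concern multiple-instance learning, which is the search scheme in our terms. Long and Tan (1998) and Auer, Long, and Srinivasan (1998) learned rectangles from bags of independent instances. Blum and Kalai (1998) handled all tests that are learnable with one-sided noise, for independent and identically distributed instances. Their condition on the tests is weaker than ours, but their control is a single disjunction. Theorem 6 allows every fixed aperiodic control, several interacting tests, and different distributions at different positions.

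Without independence, the search scheme is DNF-hard by the argument of Cohen (1995b, Theorem 5); see also Auer et al. (1998). To adapt the argument to lists, use one element per term and one feature $(i,l)$ for each term index $i$ and literal $l$. The feature is false on element $j$ exactly when $j=i$ and $l$ is false. Conjoining the features for which $l$ occurs in term $i$ gives a test that element $j$ passes iff term $j$ is true.

Linial, Mansour, and Nisan (1993) learn $\mathrm{AC}^0$ in quasi-polynomial time when all input bits are uniform. This applies to quasi-aperiodic controls, for which Theorem 9 gives polynomial time and allows arbitrary correlations within an element. Schapire (1994) learns read-once formulas under product distributions, a class incomparable with ours. Wang, Tsamoura, and Roth (2023) give sample-complexity guarantees for classifiers observed only through a function of several of their outputs.

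For automata with an unbounded number of states, Daniely and Vardi (2021) prove hardness under the uniform distribution, assuming local pseudorandom generators. Cheng (2026) gives a polynomial-time learner for randomly chosen automata. Our tests are worst-case and our control is fixed. Fisman, Frenkel, and Zilles (2023) study automata with unknown guards in the models of characteristic samples and queries.

Several ideas in our proofs come from earlier work.

- Lemma 5 adapts the use of factorization forests with a stabilization operation (Simon, 1994; Colcombet, 2009). Fijalkow, Gimbert, and Oualhadj (2012) applied that method to probabilistic automata.
- Theorem 2 resembles rank concentration in algebraic complexity (Agrawal, Saha, & Saxena, 2013). There, low-order coefficients span all coefficients after a suitably chosen shift. Here the product distribution is arbitrary, and polynomial numerical bounds are needed.
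- Running a statistical learner on uninformative answers is standard (Blum et al., 1994; Feldman, 2012), as is the orthogonality argument of Theorem 11.
- Merging states layer by layer according to their suffix statistics follows Ron, Singer, and Tishby (1998).
- Lemma 8 is a real-valued relative of a result of Blum and Singh (1990). Its update rule is that of multicalibration (Hébert-Johnson, Kim, Reingold, & Rothblum, 2018).

To our knowledge, Theorem 2, Theorem 6 and the dichotomy are new.

## 7. Summary

Table 1 collects the results for conjunctive tests. In every row the control is fixed.

| Control | Distributions | Result | Source |
|---|---|---|---|
| No mutual recursion | $b$-independent, any fixed $b$ | predictable | Corollary 10 |
| Quasi-aperiodic | $b$-independent, any fixed $b$ | predictable, also with noise | Theorem 9 |
| Any other regular control | $b$-independent, some $b$ | hard for statistical queries; LPN-hard with noise | Theorem 11 |
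| Parity scheme | $1$-independent | hard for statistical queries; LPN-hard with noise | Theorem 11 |
| Search scheme | arbitrary | DNF-hard | Cohen (1995b); Auer et al. (1998) |

Table 1: Learnability of list programs

The last row shows that independence cannot simply be dropped, unless DNF is predictable. Nor can a statistical learner be polynomial in the number of control states as well. The parity control restricted to lists of length at most $\ell$ is aperiodic and has $O(\ell)$ states, and the construction of Theorem 11(a) still applies to it.

## 8. Conclusions

For finite-state list programs, our results separate two sources of difficulty in learning recursion. One is dependence among the data seen by different recursive calls, which Cohen's DNF reduction exploits. The other is modular counting in the control. When both are absent, a fixed recursion scheme can be learned from one label per list. For statistical learners on independent segments, modular counting is the only obstacle.

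Several questions remain open. Our value of $d$ is doubly exponential in $|M|$, and the true dependence may be much smaller. The general lower bound uses a segment length that depends on the control, so the exact boundary for $b=1$ is not determined. We have also not proved hardness for unrestricted algorithms with noise-free labels. Finally, recursion on trees and tests that compare different elements lie outside the present analysis.
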